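# The exact order of Nagaev-type tail bounds under functional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the worst-case tail probability of a sum of dependent errors with a finite $q$th moment, $q>2$, under an arbitrary bound on the cumulative functional dependence measures. We prove a maximal Nagaev inequality for weighted sums in which the polynomial term caused by dependence is divided by the $(q/2)$th power of a logarithm. For unit weights we construct stationary processes that attain the bound up to constants. As a consequence, the factor $(\log n)^{1+2q}$ in the inequality of Wu and Wu (2016) can be deleted at the critical decay rate, and under slower decay their factor $n^{q/2-1-\alpha q}$ can be divided by $(\log n)^{q/2}$. Both new factors have the optimal order. We also give a necessary and sufficient decay condition for Nagaev's inequality to keep its classical form, and an application to the Lasso.

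**Keywords and phrases:** Dependence-adjusted norm, functional dependence measure, Hoffmann-Jørgensen inequality, Lasso, Nagaev inequality.

## 1. Introduction

Consider the high-dimensional linear model
$$y_i=\mathbf x_i^\top\boldsymbol\beta+e_i,\qquad 1\le i\le n, \tag{1.1}$$
with $\boldsymbol\beta\in\mathbb R^p$. The accuracy of sparse estimates of $\boldsymbol\beta$ is governed by $p$ weighted sums of the errors, each of which must be controlled at a probability level of about $1/p$. When the errors are dependent and have only $q$ moments, the polynomial part of their tail bound therefore decides how large $p$ may be.

We work in the framework of Wu [12]. Let
$$e_i=g(\ldots,\varepsilon_{i-1},\varepsilon_i),\qquad \mathbb Ee_i=0,\qquad \mathbb E|e_i|^q<\infty, \tag{1.2}$$
where the innovations $\varepsilon_i$ are i.i.d. and $q>2$. For a function $F$ of the innovations, let $F^{\{j\}}$ be its value after $\varepsilon_j$ is replaced by an independent copy $\varepsilon_j'$. The functional dependence measure, its tail sum and the dependence-adjusted norm are
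$$\delta_{k,q}=\|e_k-e_k^{\{0\}}\|_q,\qquad \Delta_{m,q}=\sum_{k\ge m}\delta_{k,q},\qquad \|e_\cdot\|_{q,\alpha}=\sup_{m\ge0}(m+1)^\alpha\Delta_{m,q}.$$
Note that $\delta_{k,q}=0$ for $k<0$. For fixed weights $a_1,\ldots,a_n$ write $S_k=\sum_{i=1}^ka_ie_i$ and $S_n^*=\max_{k\le n}|S_k|$. Put
$$\alpha_q=1/2-1/q,\qquad \nu=q/2-1.$$

Building on Liu, Xiao and Wu [10], Wu and Wu [13, Theorem 2] proved that, if $\sum_i a_i^2=n$ and $\alpha>0$, then
$$\mathbb P(|S_n|\ge x)\le C_1\frac{\varpi_n|a|_q^q\|e_\cdot\|_{q,\alpha}^q}{x^q}+C_2\exp\Big(-\frac{C_3x^2}{n\|e_\cdot\|_{2,\alpha}^2}\Big), \tag{1.3}$$
with $\varpi_n$ as in the middle column below. (The critical case is misprinted there as $\alpha=0$.) The last column gives the factor $\varpi_n^*$ obtained here.

| Decay exponent | $\varpi_n$ in [13] | Optimal factor $\varpi_n^*$ |
|---|---|---|
| $\alpha>\alpha_q$ | $1$ | $1$ |
| $\alpha=\alpha_q$ | $(\log n)^{1+2q}$ | $1$ |
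| $\alpha<\alpha_q$ | $n^{q/2-1-\alpha q}$ | $n^{q/2-1-\alpha q}/\log^{q/2}(\mathrm en)$ |

Zhang and Wu [14] extended (1.3) to random vectors; see [5] for a survey. The closest later result that we know is that of Jirak and Wu [7, Section 8.1]. They prove a weighted maximal inequality by adding the contributions of the individual lags. The scale of their polynomial term is at most
$$\sum_{k\ge0}\delta_{k,q}\min\{|a|_2,\ (k+1)^{\alpha_q}|a|_q\}. \tag{1.4}$$
For unit weights and $\delta_{k,q}\asymp k^{-1-\alpha}$, the scale (1.4) gives the factors $(\log n)^q$ and $n^{q/2-1-\alpha q}$ in the last two rows of the table. They also prove a lower bound, which we discuss in Remark 1. Sharp dependence conditions for the related problem of strong approximation are studied in [15].

This paper has three aims.

(i) To prove a tail bound that requires only $\Delta_{0,q}<\infty$, and to show that for unit weights it has the exact worst-case order for every decay profile, every $n$ and every $x\ge\sqrt n$.

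(ii) To deduce that $\varpi_n^*$ is the optimal factor in (1.3), and that Nagaev's inequality keeps its classical form over a dependence class exactly when
$$\sum_{m=1}^nm^{q/2-2}\Delta_{m-1,q}^q=O\big((\log n)^{q/2}\big)$$
holds uniformly over that class.

(iii) To carry these gains over to the Lasso in model (1.1).

The logarithmic gain has a simple origin. A rare event can be caused by one innovation, or by many innovations acting together. In the second case each of them must have an influence that is larger, by the square root of a logarithm, than moment inequalities suggest. Our proof locates the time scale at which the rare event occurs and uses this gain at that scale alone. It therefore avoids dividing the threshold $x$ among all scales.

Section 2 contains the upper and lower tail bounds, and Section 3 treats the Lasso.

We use the following notation. Intervals are sets of integers, and $a_i=0$ outside $[1,n]$. For a sequence $d$ and $I\subset\mathbb Z$, $d_I$ is its restriction to $I$ and $|d|_r=(\sum_j|d_j|^r)^{1/r}$. We write $\varepsilon_I=(\varepsilon_j)_{j\in I}$ and $\|F\|_r=(\mathbb E|F|^r)^{1/r}$. Positive constants $c,C$, and those in $\asymp$, depend only on $q$ unless stated otherwise, and may change from line to line. We exclude the trivial cases $a=0$ and $e_i=0$.

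## 2. Tail inequalities under dependence

For independent centered errors, Nagaev's inequality [11] reads
$$\mathbb P(|S_n|\ge x)\le C\frac{|a|_q^q\|e_0\|_q^q}{x^q}+2\exp\Big(-\frac{cx^2}{|a|_2^2\|e_0\|_2^2}\Big).$$
We shall identify the term that dependence adds to this bound. Section 2.1 provides two tools, Section 2.2 the upper bound, and Section 2.3 the matching lower bound.

### 2.1. Two inequalities for functions of the innovations

The first lemma says that a function with small support has large influences. For Gaussian or Rademacher variables, estimates of this kind follow from the logarithmic Sobolev inequality [4]. General product measures need a correction for single influential coordinates, as in global hypercontractivity [8]. Our proof uses a power function in place of the entropy, in the spirit of [2].

**Lemma 1.** *Let $F\ge0$ be a function of the innovations with $\|F\|_q<\infty$, and let $d_j\ge\|F-F^{\{j\}}\|_q$. For every $I\subset\mathbb Z$ and $t\ge4$,*
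$$\mathbb E\big[F^q\,\mathbf 1\{\mathbb P(F>0\mid\varepsilon_{I^c})\le \mathrm e^{-t}\}\big]\le C\big(|d_I|_q^q+t^{-q/2}|d_I|_2^q\big). \tag{2.1}$$

*Proof.* First let $F$ depend only on $\varepsilon_I$, with $\mathbb P(F>0)\le\mathrm e^{-t}$. By homogeneity assume $\|F\|_q=1$. Relabel $I$ as $1,2,\ldots$, let $\mathcal G_j=\sigma(\varepsilon_1,\ldots,\varepsilon_j)$, and put
$$w_j=1+\mathbb E(F^q\mid\mathcal G_j),\qquad \eta_j=|w_j^{1/q}-w_{j-1}^{1/q}|.$$
We have $w_{j-1}=1+\mathbb E((F^{\{j\}})^q\mid\mathcal G_j)$, and $y\mapsto(1+y^q)^{1/q}$ is 1-Lipschitz on $[0,\infty)$. The conditional Minkowski inequality thus gives $\|\eta_j\|_q\le d_j$.

Let $\phi(w)=w^{1-1/t}$ and $D(v,w)=\phi(v)+\phi'(v)(w-v)-\phi(w)$ for $v,w\ge1$. By concavity $D\ge0$. The martingale $(w_j)$ starts at $2$ and converges in $\mathcal L^1$ to $1+F^q$. By Hölder's inequality, $\mathbb EF^{q(1-1/t)}\le\mathbb P(F>0)^{1/t}\le\mathrm e^{-1}$. Hence
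$$\sum_j\mathbb ED(w_{j-1},w_j)=\phi(2)-\mathbb E\phi(1+F^q)\ge2^{3/4}-1-\mathrm e^{-1}>0.3. \tag{2.2}$$

Write $\eta=|w^{1/q}-v^{1/q}|$. If $v/2\le w\le2v$, Taylor's formula gives
$$D(v,w)\le\frac{(w-v)^2}{tv}\le\frac{4q^2}{t}v^{1-2/q}\eta^2.$$
Otherwise, since $0\le\phi'\le1$ on $[1,\infty)$,
$$D(v,w)\le|w-v|\le\max(v,w)\le(1-2^{-1/q})^{-q}\eta^q.$$
As $\mathbb Ew_{j-1}=2$, Hölder's inequality and (2.2) yield $1\le C(|d_I|_q^q+t^{-1}|d_I|_2^2)$. One of the two terms is therefore bounded below by a constant, and (2.1) follows in this case.

In general, apply this result conditionally on $\varepsilon_{I^c}$, with $\tilde d_j^q=\mathbb E(|F-F^{\{j\}}|^q\mid\varepsilon_{I^c})$, and take expectations. We have $\mathbb E|\tilde d_I|_q^q\le|d_I|_q^q$, and Minkowski's inequality in $\mathcal L^{q/2}$ gives $\mathbb E|\tilde d_I|_2^q\le|d_I|_2^q$. □

The second lemma locates a rare event in time. For $l\ge0$ and $u\in\mathbb Z$ define the intervals of level $l$
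$$J_{l,u}=(2^lu,\,2^l(u+1)],\qquad I_{l,u}=(2^lu,\,2^l(u+3)].$$
The interval $I_{l,u}$ is the disjoint union of its two children $I_{l-1,2u}$ and $I_{l-1,2u+3}$, and each interval has exactly one parent. This is the familiar three-lattice device; see [9].

**Lemma 2.** *Let $G$ be an event determined by the innovations, let $0<\theta<1$, and fix levels $0\le l_0\le L$. Call $I=I_{l,u}$, $l_0\le l\le L$, heavy if $\mathbb P(G\mid\varepsilon_I)>\theta$. Outside an event of probability at most $C\theta^{-4}\mathbb P(G)^2$, every heavy interval $I$ whose level is smallest among the heavy intervals satisfies $\mathbb P(G\mid\varepsilon_{I^c})\le\theta$.*

*Proof.* Write $\pi=\mathbb P(G)$. We may assume $\pi\le\theta^2/32$. Let $H$ be the event that some interval is heavy, and let $M=\sup_k\mathbb P(G\mid\varepsilon_{(-\infty,k]})$. By independence, $\mathbb P(G\mid\varepsilon_{(j,k]})\le\mathbb E(M\mid\varepsilon_{(j,\infty)})$. Two applications of Doob's $\mathcal L^2$ inequality, as in Cairoli [3], give
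$$\mathbb P(H)\le16\pi/\theta^2\le1/2.$$

Let $H_I$ be the event that $I$ or one of its descendants is heavy. Let $E_I$ be the event that $I$ is heavy and none of its strict descendants is. Both events depend only on $\varepsilon_I$. At level $l_0$ we have $\mathbb P(H_I^c)=1-\mathbb P(E_I)$. At higher levels, if $I',I''$ are the children of $I$, then
$$\mathbb P(H_I^c)=\mathbb P(H_{I'}^c)\mathbb P(H_{I''}^c)-\mathbb P(E_I)\le\mathbb P(H_{I'}^c)\mathbb P(H_{I''}^c)\,\mathrm e^{-\mathbb P(E_I)}.$$
By induction, $-\log\mathbb P(H_I^c)$ is at least the sum of $\mathbb P(E_{I'})$ over $I'=I$ and all descendants $I'$ of $I$.

The intervals $I_{L,u}$ split, according to $u\bmod3$, into three disjoint families. Within each family the events $H_I^c$ are independent, and they all contain $H^c$. Hence
$$\sum_I\mathbb P(E_I)\le-3\log\mathbb P(H^c)\le6\,\mathbb P(H)\le96\pi/\theta^2.$$
The event $\{\mathbb P(G\mid\varepsilon_{I^c})>\theta\}$ is independent of $E_I$ and has probability at most $\pi/\theta$. So the probability that both occur for some $I$ is at most $96\pi^2/\theta^3$. Finally, $E_I$ occurs for every heavy interval of the smallest level. □

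### 2.2. A sharp Nagaev inequality for nonlinear processes

Let $L=\lceil\log_2n\rceil$ and define
$$A_l=\sum_u|a_{J_{l,u}}|_2^q,\qquad \Lambda^q=\sum_{l=0}^LA_l\,\Delta_{2^l-1,q}^q,\qquad \Gamma_n=\sum_{m=1}^nm^{q/2-2}\Delta_{m-1,q}^q.$$
Then $A_0=|a|_q^q$, $A_L=|a|_2^q$ and $A_l\le A_{l+1}\le2^\nu A_l$. Since $\Delta_{m,q}$ is nonincreasing, grouping the terms of $\Gamma_n$ dyadically gives
$$\Gamma_n\asymp\sum_{l:\,2^l\le n}2^{l\nu}\Delta_{2^l-1,q}^q,\qquad \Lambda^q\le C|a|_q^q\,\Gamma_n. \tag{2.3}$$

**Theorem 1.** *Assume (1.2) and $\Delta_{0,q}<\infty$. Then for all weights $a$ and all $x>0$,*
$$\mathbb P(S_n^*\ge x)\le C\frac{|a|_q^q\Delta_{0,q}^q}{x^q}+\frac{C\Lambda^q}{x^q\log^{q/2}(\mathrm e+x/\Lambda)}+C\exp\Big(-\frac{cx^2}{|a|_2^2\Delta_{0,2}^2}\Big), \tag{2.4}$$
*where $c$ and $C$ depend only on $q$.*

The first and last terms are those of the independent case. The middle term is $Ch(\Lambda/x)$, where
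$$h(\rho)=\rho^q/\log^{q/2}(\mathrm e+1/\rho).$$
The function $h$ is increasing and $h(2\rho)\le Ch(\rho)$. Thus $\Lambda$ may be replaced by any upper bound, such as the one in (2.3).

*Proof of Theorem 1.* For an interval $B$, possibly infinite, let $T(B)$ be the maximum of $|\sum_{i\in B'}a_ie_i|$ over the intervals $B'\subset B$. Put
$$T=T(\mathbb Z),\qquad \pi(y)=\mathbb P(T>y),\qquad \sigma=|a|_2\Delta_{0,2}.$$
As $\mathbb P(S_n^*\ge x)\le\pi(x/2)$, it suffices to bound $\pi(x)$ by the right side of (2.4).

We shall use the finite-range approximation of [10, 13]. Let $e_i^{[m]}=\mathbb E(e_i\mid\varepsilon_{(i-m,i]})$, so that $e_i^{[0]}=0$. By Jensen's inequality the dependence measures of $e^{[m]}$ are at most those of $e$, and they vanish at lags $k\ge m$. Let $T_m^\circ$ be defined like $T$, with $e_i-e_i^{[m]}$ in place of $e_i$. For fixed $k$, the variables $e_i^{[k+1]}-e_i^{[k]}$ are martingale differences in reversed time, with $\mathcal L^2$ norm at most $\delta_{k,2}$. Doob's inequality and summation over $k\ge m$ give
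$$\|T_m^\circ\|_2\le4|a|_2\Delta_{m,2},\qquad\text{and in particular}\qquad \|T\|_2\le4\sigma. \tag{2.5}$$

*Step 1: an inequality of Hoffmann-Jørgensen type* (cf. [6]). We show that for $y>0$ and $t\ge4$,
$$\pi(20y)\le C\mathrm e^{4t}\pi(y)^2+Cy^{-q}\big(A_0\Delta_{0,q}^q+t^{-q/2}\Lambda^q\big). \tag{2.6}$$

Let $G=\{T>y\}$ and $\theta=\mathrm e^{-t}$. Let $l_0$ be the largest $l\le L$ with $A_l\le t^{q/2}A_0$. For an interval $B$ and a set $I\subset\mathbb Z$, define
$$\mathcal E(B,I)=\{T(B)>2y,\ \mathbb P(G\mid\varepsilon_{I^c})\le\theta\}.$$
The variable $F=(T(B)-y)_+$ vanishes outside $G$. Lemma 1 therefore gives
$$y^q\,\mathbb P(\mathcal E(B,I))\le C\big(|d_I|_q^q+t^{-q/2}|d_I|_2^q\big),\qquad d_j=\sum_{i\in B}|a_i|\delta_{i-j,q}. \tag{2.7}$$
We use the following pairs $(B,I)$, with $u\in\mathbb Z$:

- (a) $B=\mathbb Z$ and $I=I_{l_0,u}$;
- (b) $B=(-\infty,2^lu]$ or $B=(2^l(u+4),\infty)$, and $I=I_{l,u}$, for $l_0<l\le L$;
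- (c) $B=J_{l,u}$ and $I=\mathbb Z\setminus I_{l,u-2}$, for $l_0\le l\le L$.

In (b) and (c), every lag $i-j$ with $i\in B$ and $j\in I$ is either negative or larger than $2^l$.

Consider (a) with $l=l_0$ and $m=0$, and (b) with $m=2^l$. For $j\in I$ we have $d_j\le d_j':=\sum_{k\ge m}|a_{j+k}|\delta_{k,q}$. The translate $I_{l,u}+k$ lies in four consecutive blocks $J_{l,v}$, starting with $v=u+\lfloor k/2^l\rfloor$. Hence $\sum_u|a_{I_{l,u}+k}|_2^q\le2^qA_l$. Minkowski's inequality gives
$$\sum_u|d'_{I_{l,u}}|_2^q\le2^qA_l\Delta_{m,q}^q,\qquad \sum_u|d'_{I_{l,u}}|_q^q\le3A_0\Delta_{m,q}^q.$$
In (c), with $m=2^l$, it gives $|d_I|_r\le|a_{J_{l,u}}|_r\Delta_{m,q}$ for $r=2$ and $r=q$.

In each case, the sum over $u$ of the right side of (2.7) is at most $C(A_0+t^{-q/2}A_l)\Delta_{m,q}^q$. By the choice of $l_0$, this is at most $CA_0\Delta_{0,q}^q$ if $l=l_0$, and at most $Ct^{-q/2}A_l\Delta_{2^l,q}^q$ if $l>l_0$. The total probability of the events in (a)–(c) is thus bounded by the last term of (2.6).

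Suppose that none of these events occurs, and that the exceptional event of Lemma 2 does not occur. If no interval is heavy, then (c) at level $L$ gives $T=T(J_{L,0})\le2y$. Otherwise choose a heavy interval $I=I_{l,u}$ with the smallest $l$. Then $\mathbb P(G\mid\varepsilon_{I^c})\le\theta$. If $l=l_0$, then (a) gives $T\le2y$.

If $l>l_0$, split $\mathbb Z$ into the two half-lines in (b) and the eight blocks of level $l-1$ that make up $(2^lu,2^l(u+4)]$. By (b), $T(B)\le2y$ for both half-lines. No interval of level $l-1$ is heavy, so (c) gives $T(B)\le2y$ for each of the eight blocks. Hence $T\le20y$, and (2.6) is proved.

*Step 2: a weak moment bound.* We claim that
$$M:=\sup_{y>0}y^q\pi(y)\le C(\sigma^q+\Lambda^q). \tag{2.8}$$
Note that $M<\infty$ and $A_0\Delta_{0,q}^q\le\Lambda^q$. Take $t=4$ in (2.6). By (2.5), $\pi(y)\le16\sigma^2/y^2$. So for $y\ge C'\sigma$, with $C'$ large enough,
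$$(20y)^q\pi(20y)\le M/2+C\Lambda^q.$$
For $y<C'\sigma$ the left side is at most $(20C'\sigma)^q$. Taking the supremum proves (2.8).

*Step 3: a rough bound with a Gaussian term.* We claim that
$$\pi(y)\le C(\Lambda/y)^{1/2}+C\exp(-cy^2/\sigma^2). \tag{2.9}$$
Put $\rho=\Lambda/y$. We may assume that $y\ge\sigma$ and that $\rho$ is below a small constant depending on $q$. Let $l$ be the smallest level with $A_l\ge\rho|a|_2^q$, and let $m=2^l$. Since $A_l\Delta_{m-1,2}^q\le\Lambda^q$,
$$|a|_2\Delta_{m-1,2}\le\rho^{1-1/q}y\le\rho^{1/2}y.$$
If $l=0$, then (2.5) gives $\pi(y)\le16\rho$, as required. If $l\ge1$, then $A_l\le2^\nu\rho|a|_2^q$ and $\mathbb P(T_m^\circ>y/2)\le64\rho$. It remains to bound $\mathbb P(\tilde T>y/2)$, where a tilde indicates that $e$ is replaced by $e^{[m]}$.

Apply (2.8) to $e^{[m]}$ on each block $J_{l,v}$. The values of $\Lambda^q$ for these blocks add up to at most $\Lambda^q$, and those of $\sigma^q$ add up to at most $A_l\Delta_{0,2}^q\le2^\nu\rho\sigma^q$. With $z=y\rho^{1/(2q)}$ we obtain
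$$\sum_v\mathbb P(\tilde T(J_{l,v})>z)\le C(\rho\sigma^q+\Lambda^q)z^{-q}\le C\rho^{1/2}. \tag{2.10}$$

Let $V_v=\sum_{i\in J_{l,v}}a_ie_i^{[m]}$ and $\bar V_v=V_v\mathbf 1\{|V_v|\le z\}$. By (2.5), $\sum_v\mathbb EV_v^2\le16\sigma^2$. Since $\mathbb EV_v=0$, the Cauchy–Schwarz inequality and (2.10) give $\sum_v|\mathbb E\bar V_v|\le C\rho^{1/4}y$. Outside the events in (2.10), and for small $\rho$,
$$\tilde T\le2z+2\max_k\Big|\sum_{v\le k}\bar V_v\Big|\le\frac y4+2\max_k\Big|\sum_{v\le k}(\bar V_v-\mathbb E\bar V_v)\Big|.$$
The $\bar V_v$ with even indices are independent, and so are those with odd indices. By the maximal form of Bernstein's inequality, the last maximum exceeds $y/8$ with probability at most
$$4\exp\Big(-\frac{cy^2}{\sigma^2+yz}\Big)\le4\exp\Big(-\frac{cy^2}{2\sigma^2}\Big)+4\exp\Big(-\frac c2\rho^{-1/(2q)}\Big).$$
This proves (2.9).

*Step 4: iteration.* Now let $\rho=\Lambda/x$. We may assume $\rho\le\mathrm e^{-64}$, since otherwise $h(\rho)\ge c$. Put $k=\lceil4q+4\rceil$ and $y_j=20^{j-k}x$ for $0\le j\le k$. By (2.9),
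$$\pi(y_j)\le\pi(y_0)\le C\rho^{1/2}+C\exp(-cx^2/\sigma^2).$$
If the exponential is at least $\rho^{1/2}$, this already bounds $\pi(x)=\pi(y_k)$ as required.

Otherwise take $t=\frac1{16}\log(1/\rho)\ge4$. Then $\mathrm e^{4t}\pi(y_j)\le C\rho^{1/4}$, and (2.6) gives
$$\pi(y_{j+1})\le C\rho^{1/4}\pi(y_j)+CW,\qquad W=A_0\Delta_{0,q}^qx^{-q}+h(\rho).$$
After $k$ steps, $\pi(x)\le C\rho^{q+1}+CW$. Since $\rho^{q+1}\le Ch(\rho)$, the theorem follows. □

To return to the form (1.3), define
$$K_n^q=\max_{1\le N\le n}\frac{\Gamma_N}{\log^{q/2}(\mathrm eN)}.$$

**Corollary 1.** *Assume in addition that $\|e_\cdot\|_{2,\alpha}<\infty$ for some $\alpha>0$. Then for all $x>0$,*
$$\mathbb P(S_n^*\ge x)\le C\frac{|a|_q^qK_n^q}{x^q}+C\exp\Big(-\frac{cx^2}{|a|_2^2\|e_\cdot\|_{2,\alpha}^2}\Big), \tag{2.11}$$
*with constants depending only on $q$ and $\alpha$. In particular, (1.3) holds with $S_n^*$ in place of $|S_n|$ and $\varpi_n^*$ in place of $\varpi_n$.*

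*Proof.* Let $\rho=|a|_qK_n/x$. We may assume $\rho\le1/\mathrm e$ and $x\ge|a|_2\|e_\cdot\|_{2,\alpha}$. Put $m=\lceil\rho^{-q/(2\alpha)}\rceil$. By (2.5),
$$\mathbb P(T_m^\circ\ge x/2)\le64m^{-2\alpha}\le64\rho^q.$$
Apply Theorem 1 to $e^{[m]}$ at the threshold $x/2$. By (2.3), its value of $\Lambda^q$ is at most
$$C|a|_q^q\,\Gamma_{\min(m,n)}\le Cx^q\rho^q\log^{q/2}(1/\rho).$$
The middle term of (2.4) is therefore at most $Ch(\rho\sqrt{\log(1/\rho)})$. This is at most $C\rho^q$, because $\rho\sqrt{\log(1/\rho)}\le\rho^{1/2}$. Since $\Delta_{0,q}\le K_n$ and $\Delta_{0,2}\le\|e_\cdot\|_{2,\alpha}$, we obtain (2.11).

Finally, $\Gamma_N\le\|e_\cdot\|_{q,\alpha}^q\sum_{m\le N}m^{\nu-1-\alpha q}$. The sum is at most $\log(\mathrm eN)$ if $\alpha\ge\alpha_q$, and at most $CN^{\nu-\alpha q}$ otherwise. Hence $K_n^q\le C\varpi_n^*\|e_\cdot\|_{q,\alpha}^q$. □

**Remark 1.** For unit weights, (2.3) and Minkowski's inequality give
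$$\Lambda\le Cn^{1/q}\sum_k\min(k+1,n)^{\alpha_q}\delta_{k,q}.$$
So $\Lambda$ is at most a constant multiple of (1.4), even before the logarithm in (2.4) is used.

Jirak and Wu [7, Corollary 8.3] show that, for $\alpha<\alpha_q$, the factor $n^{q/2-1-\alpha q}$ is necessary in a bound with a pure power term $x^{-q}$ and the Gaussian term $C\exp(-cx^2/(n\Delta_{0,2}^2))$. This agrees with (2.4), whose logarithm is of constant order when $x\asymp\Lambda$. It also agrees with Corollary 1, whose Gaussian term contains $\|e_\cdot\|_{2,\alpha}$, exactly as in (1.3). □

### 2.3. Lower bounds

Let $1=\psi_0\ge\psi_1\ge\cdots\ge0$ be arbitrary. Let $\mathcal C(\psi)$ be the class of processes (1.2), with any innovation law, such that $\Delta_{m,q}\le\psi_m$ for all $m$. Put
$$\Gamma_n(\psi)=\sum_{m=1}^nm^{q/2-2}\psi_{m-1}^q,\qquad Q_n(x)=\frac n{x^q}+h\Big(\frac{(n\Gamma_n(\psi))^{1/q}}x\Big).$$

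**Theorem 2.** *Let $a_1=\cdots=a_n=1$. For every $\psi$, every $n\ge1$ and every $x\ge\sqrt n$,*
$$cQ_n(x)+c\,\mathrm e^{-Cx^2/n}\le\sup_{\mathcal C(\psi)}\mathbb P(S_n\ge x)\le\sup_{\mathcal C(\psi)}\mathbb P(S_n^*\ge x)\le CQ_n(x)+C\mathrm e^{-cx^2/n}, \tag{2.12}$$
*where $c$ and $C$ depend only on $q$.*

For example, $\psi_m=(m+1)^{-\alpha}$ gives the class $\|e_\cdot\|_{q,\alpha}\le1$. If $0<\alpha<\alpha_q$ and $n\ge2$, then, with constants depending also on $\alpha$,
$$Q_n(x)\asymp\frac n{x^q}+\frac{n^{q/2-\alpha q}}{x^q(\log x)^{q/2}},\qquad x\ge\sqrt n.$$
The extremal processes are built from the following lemma.

**Lemma 3.** *Let $m$ be an integer, $1\le\tau\le m$ and $\mathrm e^{-\tau}\le\omega<1$. Let $\xi_j$ be i.i.d. standard normal. There are a stationary process $U_i\in[0,1]$ and events $B_i$, both determined by $\xi_{i-2m+2},\ldots,\xi_i$, such that*
$$\mathbb P(B_i)=\omega,\qquad \mathbb EU_i\le2\omega,\qquad \sum_j\|U_i-U_i^{\{j\}}\|_q\le C_*\sqrt{m\tau}\,\omega^{1/q},$$
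*and $\sum_{j:\,|j-i|<m}U_j\ge m$ on $B_i$. Here $C_*$ depends only on $q$.*

*Proof.* Let
$$Y_i=\max_{i-m<k\le i}m^{-1/2}(\xi_{k-m+1}+\cdots+\xi_k).$$
Its law is continuous, so we can choose $u$ with $\mathbb P(Y_i\ge u)=\omega$. Put $\lambda=4\sqrt\tau$, $B_i=\{Y_i\ge u\}$ and $U_i=\min\{1,\mathrm e^{\lambda(Y_i-u)}\}$. On $B_i$, a normalized sum ending at some $k\in(i-m,i]$ is at least $u$. Then $U_k=\cdots=U_{k+m-1}=1$, which proves the assertion about $\sum U_j$.

Adding $sm^{-1/2}$ to each of the $2m-1$ coordinates increases $Y_i$ by $s$, and this shift has squared length at most $2s^2$. The Gaussian change of measure and Hölder's inequality give, for $s>0$ and $r>1$,
$$\mathbb P(Y_i\ge u-s)\le\omega^{1-1/r}\mathrm e^{(r-1)s^2}\le\omega\,\mathrm e^{\tau/r+rs^2}.$$
Thus $\mathbb P(Y_i\ge u-s)\le\omega\mathrm e^{2s\sqrt\tau}$. Indeed, for $s<\sqrt\tau$ take $r=\sqrt\tau/s$, and for larger $s$ the bound is at least one. Consequently
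$$\mathbb EU_i^q\le\mathbb EU_i=\int_0^\infty\lambda\mathrm e^{-\lambda s}\,\mathbb P(Y_i\ge u-s)\,ds\le2\omega.$$

In each coordinate $\xi_j$, the function $\log U_i$ is Lipschitz with constant $\lambda/\sqrt m\le4$. Let $U^0$ be the value of $U_i$ at $\xi_j=0$. It is independent of $(\xi_j,\xi_j')$, and
$$U^0\mathrm e^{-4|\xi_j|}\le U_i,\qquad |U_i-U_i^{\{j\}}|\le\frac\lambda{\sqrt m}|\xi_j-\xi_j'|\,\mathrm e^{4|\xi_j|+4|\xi_j'|}U^0.$$
The first inequality gives $\|U^0\|_q\le C\omega^{1/q}$. The second then gives $\|U_i-U_i^{\{j\}}\|_q\le C\sqrt{\tau/m}\,\omega^{1/q}$. Sum over the $2m-1$ coordinates. □

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and (2.3). Write $P^*=\sup_{\mathcal C(\psi)}\mathbb P(S_n\ge x)$.

Independent Gaussian errors with $\delta_{0,q}=1$ give $P^*\ge c\,\mathrm e^{-Cx^2/n}$. Next let $e_i=2x(\varepsilon_i-\omega)$, where $\varepsilon_i$ is Bernoulli with mean $\omega=(2x)^{-q}/2$. Then $\delta_{0,q}\le1$ and $n\omega\le1/2$. We have $S_n\ge x$ as soon as one of $\varepsilon_1,\ldots,\varepsilon_n$ equals one, so
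$$P^*\ge cn/x^q. \tag{2.13}$$

It remains to obtain the second term of $Q_n(x)$. Let $L'=\lfloor\log_2n\rfloor$, and define $b_0,\ldots,b_{L'}\ge0$ by $\sum_{k=l}^{L'}b_k=\psi_{2^l-1}$. Then $b_l\le\psi_{2^l-1}$, and by Minkowski's inequality
$$\Big(\sum_{l\le L'}2^{l\nu}\psi_{2^l-1}^q\Big)^{1/q}\le\sum_{j\ge0}2^{-j\nu/q}\Big(\sum_{l\le L'}2^{l\nu}b_l^q\Big)^{1/q}.$$
As in (2.3), it follows that
$$\rho^q:=\frac n{x^q}\sum_{l\le L'}2^{l\nu}b_l^q\asymp\frac{n\Gamma_n(\psi)}{x^q}.$$
Since $\sum_lb_l=1$ and $x^q\ge n^{\nu+1}$, we have $0<\rho\le1$. We must show that $P^*\ge ch(\rho)$.

Fix $0<c_0\le1/8$ with $2\sqrt2\,C_*c_0^{1/q}\le1$. For a constant $C_0\ge1$ to be chosen below, put
$$\tau=C_0\log(\mathrm e+1/\rho),\qquad \omega_l=c_0\Big(\frac{2^{l/2}b_l}{x\sqrt\tau}\Big)^q,\qquad \mu_l=n2^{-l}\omega_l.$$
Then $\mu:=\sum_l\mu_l=c_0\tau^{-q/2}\rho^q\le1/8$. Call a level $l\le L'$ good if $m_l:=2^{l-1}\ge\tau$ and $\omega_l\ge\mathrm e^{-\tau}$.

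For each good $l$ take $U_i^{(l)}$ and $B_i^{(l)}$ from Lemma 3, with parameters $(m_l,\tau,\omega_l)$ and independent Gaussian sequences for different levels. Let $\varepsilon_j$ be the vector of their $j$th terms, and set
$$e_i=\sum_{l\text{ good}}\frac{2x}{m_l}\big(U_i^{(l)}-\mathbb EU_i^{(l)}\big).$$
The dependence measures of the $l$th summand vanish beyond lag $2^l-2$, and their sum is at most $2xC_*\sqrt{\tau/m_l}\,\omega_l^{1/q}\le b_l$. Hence
$$\Delta_{m,q}\le\sum_{l:\,2^l-1\ge m}b_l\le\psi_m,$$
and the process belongs to $\mathcal C(\psi)$.

The total amount subtracted from $S_n$ by centering is at most $8x\mu\le x$. Since all $U_i^{(l)}$ are nonnegative, $S_n\ge x$ on each of the events
$$B^{(l)}_{(2k-1)m_l},\qquad l\text{ good},\quad 1\le k\le\lfloor n/2^l\rfloor.$$
These events are independent. Their probabilities have a sum between $\frac12\sum_{l\text{ good}}\mu_l$ and $1$. Therefore $P^*\ge\frac14\sum_{l\text{ good}}\mu_l$.

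We finally bound the contribution of the other levels to $\mu$. Those with $2^{l-1}<\tau$ contribute at most $C\tau^{\nu-q/2}n/x^q\le Cn/x^q$. Those with $\omega_l<\mathrm e^{-\tau}$ contribute at most
$$\sum_l\min\big\{\mathrm e^{-\tau}n2^{-l},\ (2^l/n)^\nu\big\}\le C\mathrm e^{-2\alpha_q\tau},$$
as one sees by splitting the sum at $2^l/n=\mathrm e^{-2\tau/q}$. If $C_0\alpha_q\ge q$, then
$$\tau^{q/2}\mathrm e^{-2\alpha_q\tau}\le C\mathrm e^{-\alpha_q\tau}\le C\mathrm e^{q-C_0\alpha_q}\rho^q,$$
with $C$ independent of $C_0$. So we can choose $C_0$, depending only on $q$, to make this contribution at most $\mu/2$. Thus $P^*\ge\mu/8-Cn/x^q$. Together with (2.13), this gives $P^*\ge c\mu\ge ch(\rho)$. □

**Corollary 2.** *(i) Fix $\alpha>0$ and $C_1,C_2,C_3>0$. If (1.3) holds for unit weights, all processes (1.2) with $\|e_\cdot\|_{q,\alpha}<\infty$ and all $x>0$, then $\liminf_n\varpi_n/\varpi_n^*>0$.*

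*(ii) For unit weights, there are constants $C_\psi,c_\psi>0$ such that*
$$\sup_{\mathcal C(\psi)}\mathbb P(|S_n|\ge x)\le C_\psi\frac n{x^q}+C_\psi\mathrm e^{-c_\psi x^2/n}\qquad\text{for all }n\ge1,\ x>0, \tag{2.14}$$
*if and only if $\Gamma_n(\psi)=O((\log n)^{q/2})$.*

*Proof.* Take $x=n$ in (2.12). As $\Gamma_n(\psi)\ge1$,
$$\sup_{\mathcal C(\psi)}\mathbb P(S_n\ge n)\ge cn^{1-q}\Big(1+\frac{\Gamma_n(\psi)}{\log^{q/2}(\mathrm en)}\Big).$$
At this threshold the Gaussian terms are $o(n^{1-q})$. This proves the necessity in (ii), and with $\psi_m=(m+1)^{-\alpha}$ it proves (i).

Conversely, $\Gamma_n(\psi)\ge cn^\nu\psi_{n-1}^q$. The condition in (ii) thus implies $\psi_m=O(m^{-\alpha_q}\sqrt{\log m})$. Hence $\|e_\cdot\|_{2,\alpha_q/2}$ and $\sup_nK_n$ are bounded on $\mathcal C(\psi)$, and (2.11) gives (2.14). □

**Remark 2.** If $\psi_m\asymp m^{-\alpha_q}(\log m)^\gamma$ as $m\to\infty$, then (2.14) holds exactly when $\gamma\le\alpha_q$. The borderline decay is therefore
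$$\psi_m\asymp\Big(\frac{\log m}m\Big)^{1/2-1/q}.$$
All optimality statements above concern the worst case over a class, with unit weights. The extremal process may depend on $n$ and $x$, and we do not claim that (2.4) is optimal for each individual weight vector. □

## 3. Lasso estimators with deterministic design

In (1.1), let the design matrix $X=(x_{ij})$ be deterministic, with $\sum_ix_{ij}^2=n$ for each $j$, and write $|X|_q^q=\sum_{i,j}|x_{ij}|^q$. Let $Y=(y_1,\ldots,y_n)^\top$, and let $\hat{\boldsymbol\beta}$ minimize $n^{-1}|Y-X\mathbf b|_2^2+2r|\mathbf b|_1$. Assume that $\boldsymbol\beta$ has at most $s$ nonzero entries and that the restricted eigenvalue condition of [1] holds:
$$\kappa:=\min_{1\le|J|\le s}\ \min_{u\ne0,\ |u_{J^c}|_1\le3|u_J|_1}\frac{|Xu|_2}{\sqrt n\,|u_J|_2}>0.$$

**Theorem 3.** *Assume the conditions of Corollary 1. For $A,B>0$ let*
$$r=\max\big\{A\|e_\cdot\|_{2,\alpha}(n^{-1}\log p)^{1/2},\ BK_n|X|_q/n\big\}.$$
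*Then, with probability at least $1-CB^{-q}-Cp^{1-cA^2}$,*
$$n^{-1}|X(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2^2\le16sr^2/\kappa^2,\qquad |\hat{\boldsymbol\beta}-\boldsymbol\beta|_1\le16sr/\kappa^2, \tag{3.1}$$
*where $c$ and $C$ depend only on $q$ and $\alpha$.*

*Proof.* The bounds (3.1) hold on the event $\{\max_j|\sum_ix_{ij}e_i|\le nr/2\}$. This is the deterministic argument of [1], also given in the proof of [13, Theorem 5]. Apply (2.11) to each column of $X$ with $x=nr/2$, and sum over the $p$ columns. □

For $\alpha<\alpha_q$ we have $K_n\le Cn^{\alpha_q-\alpha}\|e_\cdot\|_{q,\alpha}/\sqrt{\log(\mathrm en)}$. The heavy-tail part of $r$ is thus smaller than in [13, Theorem 5(ii)] by a factor of order at least $\sqrt{\log n}$. If $|X|_q^q\asymp np$ and $\|e_\cdot\|_{q,\alpha}=O(1)$, the Gaussian rate $r=O((n^{-1}\log p)^{1/2})$ holds up to $p\asymp n^{\alpha q}(\log n)^q$, compared with $n^{\alpha q}(\log n)^{q/2}$ from that theorem. Under the weaker-than-critical condition $\Delta_{m,q}=O((m^{-1}\log m)^{1/2-1/q})$, the sequence $K_n$ is bounded, and Theorem 3 gives the same rate as it does for independent errors.
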